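# Extrapolating without a kernel: error bounds for any regression model against a local Gaussian process oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the loss of an arbitrary regression model at a test point that may lie outside the support of the training data. The underlying function is a zero-mean Gaussian process (GP) in a fixed dimension. Its kernel is unknown. We allow every translation-invariant, twice continuously differentiable kernel with bounded signal variance and a gradient covariance at most polynomial in the sample size $n$, and we assume neither mixing nor ergodicity. In a window around the test point, the covariates may follow any suitably bounded density. The training data must also contain a uniform sample from a corridor that ends near this window and is longer by a power of $\log n$.

Our benchmark is an oracle that knows the kernel and sees the data in the window, with the noise variance raised to a power of $\log n$. We construct a predictor whose mean squared error is at most $1+3/\log n$ times the oracle's posterior variance, plus a polynomially small term. It yields a two-sided confidence bound for the posterior loss of every regression model. The expected squared width is at most a constant times the oracle's variance, plus $n^{-1/2}$ up to logarithms. Lower bounds show that the restriction to a window, the noise inflation and the $n^{-1/2}$ term cannot be dropped. The results are asymptotic, and the powers of $\log n$ are large.

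## 1 INTRODUCTION

A regression model $\hat f$ is often applied where it has not been tested. If a test point $\mathbf x^*$ lies beyond the training data, a holdout set says little about the loss there. A GP prior for the underlying function $f$ does give an answer, the posterior loss at $\mathbf x^*$, but the answer depends on a kernel that the user seldom knows.

Savvides et al. (2024) proposed to assume only that the kernel is translation-invariant, with bounded signal variance and gradient covariance. Their motivation is that translation invariance ties the behaviour of $f$ outside the data to its behaviour inside. They derived a bound on the posterior loss that holds for all such kernels at once.

A bound of that kind must allow for the least favourable kernel, even when the data contradict it. Their variance bound uses one training point, so it stays above a positive constant however many points are observed. This leaves open the question behind their assumption: *does translation invariance let us extrapolate about as well as if we knew the kernel, and can we certify the resulting error?*

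The difficulty is that the kernel cannot be estimated. We see one sample path, and the class contains non-ergodic processes. Moreover, extrapolation weights can be very large, so a small error in a covariance can ruin a prediction.

In this paper, we answer the question positively for a local oracle, when the training data contain a corridor pointing at the test point. We slide the pattern of training points around $\mathbf x^*$ along the corridor and fit extrapolation weights there. The key fact is that a stationary Gaussian path is very unlikely to produce a surprise: *simultaneously for all linear filters*, the error on the next, unseen block is a small fraction of the total error on polylogarithmically many earlier blocks. The number of fitted weights can be of the same order as the sample size.

Sect. 2 reviews earlier work. Sect. 3 states the generalisation bound for filters (Theorem 1), the oracle inequality (Theorem 2) and the error bound for any regression model (Theorem 3). Sect. 4 gives lower bounds, Sect. 5 discusses limitations, and Sect. 6 concludes. The longer proofs are in Appendix A.

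## 2 RELATED WORK

Error bounds for GP regression usually assume a known kernel (Lederer et al., 2019), a known kernel form (Capone et al., 2022), or a known bound on the misspecification (Fiedler et al., 2021). We take the kernel class and the loss from Savvides et al. (2024). Their bounds hold surely and for every design. Ours hold with high probability under a design assumption, and in return they adapt to the true kernel. Pfister and Bühlmann (2024) obtain extrapolation bounds from assumptions on derivatives. Learned kernels are used for extrapolation in practice (Wilson and Adams, 2013; Lin et al., 2026).

For kriging with an estimated covariance, Putter and Young (2001) prove efficiency under a contiguity condition, which they verify in parametric models. Siviero et al. (2022) obtain an excess risk of order $n^{-1/2}$ for isotropic fields, trained on an independent realisation observed on a grid. For Gaussian time series, Espinasse et al. (2010) give rates under regularity assumptions on the spectrum, and Györfi and Lugosi (2002) prove consistency under ergodicity. Our guarantee is relative to the oracle's variance, which may be far below $n^{-1/2}$, and it is uniform over the whole class.

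The closest method is the adaptive filtering of Juditsky and Nemirovski (2009), from which we take the idea of fitting a filter on translates of the observed signal. They treat deterministic signals on a grid, including prediction, and lose a factor polynomial in the normalised size of the oracle filter. Harchaoui et al. (2018) and Ostrovskii (2024) obtain sharper bounds on the error averaged over observed sites, for signals in or near a low-dimensional shift-invariant subspace. We are not aware of an earlier oracle inequality with leading constant one that holds outside the support of scattered data for all translation-invariant kernels in this class.

Several of our tools are standard:

- hard thresholding (Donoho and Johnstone, 1994);
- the chain rule for log-determinants, as used by Srinivas et al. (2012);
- telescoping of regularised least-squares losses (Azoury and Warmuth, 2001).

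Replacing mixing by a small-ball argument follows the spirit of Simchowitz et al. (2018), and our discounted backtest is related to adaptive conformal inference (Gibbs and Candès, 2021). Pointwise confidence intervals cannot adapt to a fixed function in a smoothness class (Low, 1997). There is no conflict, since our probabilities include the draw of $f$.

## 3 THEORY

### 3.1 Definitions and setting

Labels are $y=f(\mathbf x)+\epsilon$, where $\mathbf x\in\mathbb R^p$ and the noise is independent $N(0,\sigma^2)$ with $\sigma$ known. The function $f$ is a zero-mean GP with kernel $k(\mathbf x,\mathbf x')=\kappa(\mathbf x-\mathbf x')$ and gradient covariance $\mathbf C=-\mathrm{Hess}_\kappa(\mathbf 0)$. By Bochner's theorem, $\kappa(\mathbf x)=\int e^{2\pi i\boldsymbol\omega\cdot\mathbf x}d\mu(\boldsymbol\omega)$ for a finite measure $\mu$.

Fix $p$ and an exponent $b\ge2$. We scale the labels so that $0<\sigma\le1$ and the bound on the signal variance is at most one. A kernel is *admissible* if it is translation-invariant, twice continuously differentiable, and
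$$\kappa(\mathbf 0)\le1,\qquad \operatorname{tr}\mathbf C\le n^b .$$

Put the test point at $\mathbf x^*=\mathbf 0$, and let $B_r$ be the ball of radius $r$ around it. The oracle's window is $B_1$, which fixes the unit of length. Set
$$\Lambda=\log n,\quad J=\lceil\Lambda^{4p+8}\rceil,\quad J_0=\lceil J/\Lambda\rceil,\quad \lambda=J^8,\quad \tau=J\Lambda^3/\sqrt n,\quad \Omega=n^{b+2}.$$
For a known unit vector $\mathbf e$, the *corridor* $\Gamma$ is the set of points within distance $4$ of the segment from $6\mathbf e$ to $12J\mathbf e$. Its distance from $\mathbf x^*$ is $2$.

The training data $D$ contain two independent groups:

1. **Corridor points.** Two samples $(\mathbf x_j,y_j)_{j\le n}$ and $(\mathbf x_j',y_j')_{j\le n}$, with covariates i.i.d. uniform on $\Gamma$.
2. **Local points.** Covariates $\mathbf a_1,\dots,\mathbf a_m$, i.i.d. from an unknown density $\rho$ on $B_1$ with $m\rho\le n$, and their labels $\mathbf y^{\rm loc}$.

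The density $\rho$ may vanish near $\mathbf x^*$, and its support may have any shape. The data may contain further points. All covariates are independent of $f$ and of the noise.

For example, draw $N$ covariates uniformly from a ball of radius one, and let $r=(\log N)^{-4p-8}/30$. Take any test point inside the ball or at most $r/2$ outside it, and use $r$ as the unit of length. Conditionally on the numbers of points in $\Gamma$ and $B_1$, the assumptions hold with high probability, with $n\asymp NJr^p$. The distance $r/2$ is a power of $N$ times the typical spacing of the data.

The *posterior loss* of a regression model $\hat f$, under the true kernel and given all the data, is
$$L(\mathbf x^*)=\sigma^2+E\big[(f(\mathbf x^*)-\hat f(\mathbf x^*))^2\mid D\big].$$

A *filter* with nodes $\mathbf a_i\in B_1$ and real weights $w_i$ acts by $T_wg(\mathbf x)=\sum_iw_ig(\mathbf x+\mathbf a_i)$. Write $\widehat w(\boldsymbol\omega)=\sum_iw_ie^{2\pi i\boldsymbol\omega\cdot\mathbf a_i}$. The posterior variance of $f(\mathbf x^*)$ given the local points, at noise variance $v$, is
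$$V_v=\min_{w\in\mathbb R^m}\Big\{\int|1-\widehat w|^2d\mu+v|w|^2\Big\}.\tag{1}$$
Our benchmark is $V=V_\lambda$.

**Problem 1.** *Without knowing the kernel, predict $f(\mathbf x^*)$ with mean squared error close to $V$, and determine $\sqrt{L(\mathbf x^*)-\sigma^2}$ for every $\hat f$ to within about $\sqrt V$.*

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^p)$, $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\widehat g(\boldsymbol\omega)=\int g(\mathbf x)e^{-2\pi i\boldsymbol\omega\cdot\mathbf x}d\mathbf x$. Constants $C,c>0$ depend only on $p$ and $b$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over admissible kernels and $\rho$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 3.2 Generalisation bound for filters

Fix smooth, even, non-negative functions $\phi$ and $\psi$ such that:

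- $\phi$ is supported in $B_1$ and $\|\phi\|=1$;
- $\psi\le1$ is supported in $B_3$ and equals one on $B_2$;
- $|\widehat\phi(\boldsymbol\omega)|+|\widehat\psi(\boldsymbol\omega)|\le Ce^{-|\boldsymbol\omega|^{2/3}}$.

Gevrey cutoff functions have these properties (Hörmander, 1990, Chapter 1). Draw an independent shift $\mathbf u$ from the density $\phi^2$. Block $l$ has centre $\mathbf c_l=6l\mathbf e-\mathbf u$, and we put $f_l(\mathbf x)=f(\mathbf c_l+\mathbf x)$. The test point lies in block $0$, at position $\mathbf u$. For $1\le l\le2J$, the open balls of radius $3$ around the $\mathbf c_l$ are disjoint and lie in $\Gamma$.

The following lemma is the source of our ability to extrapolate.

**Lemma 1.** *Let $Z_0,\dots,Z_N$ be a real, centred, stationary Gaussian sequence. For all $s>0$ and $0<\eta\le1$,*
$$P\Big(\sum_{l=1}^NZ_l^2\le s,\ \ Z_0^2>\eta s\Big)\le4e^{-\sqrt{N\eta}/4}.$$

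*Proof.* Add independent $N(0,s)$ noise to $Z_1,\dots,Z_N$. Let $v_j$ be the variance of $Z_0$ given the first $j$ noisy values, and let $x=v_N/s$. We may assume $x>0$. The $v_j$ decrease. If $\Sigma$ is the covariance of $(Z_1,\dots,Z_N)$, the chain rule and stationarity give
$$E\,e^{-\sum_{l\ge1}Z_l^2/2s}=\det(I+\Sigma/s)^{-1/2}=\prod_{j=0}^{N-1}(1+v_j/s)^{-1/2}\le(1+x)^{-N/2}.$$
Reweighting the law by this exponential is the same as conditioning on all noisy values being zero. Under the reweighted law, $Z_0\sim N(0,v_N)$. The probability in question is therefore at most
$$e^{1/2}(1+x)^{-N/2}\cdot2e^{-\eta/2x}.$$
If $x\le\sqrt{\eta/N}$, then $e^{-\eta/2x}\le e^{-\sqrt{N\eta}/2}$. Otherwise $(1+x)^{-N/2}\le e^{-\sqrt{N\eta}/4}$. □

This probability is not small enough for a union bound over all filters. Near a single frequency, however, filters have only polylogarithmically many degrees of freedom. Taking the union bound one frequency at a time gives the next theorem (proof in Appendix A.1).

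**Theorem 1.** *For every admissible kernel, w.o.p., all filters with finitely many nodes in $B_1$ satisfy*
$$\|\phi\,T_wf_0\|^2\le\frac1\Lambda\sum_{l=1}^{J_0}\|\phi\,T_wf_l\|^2+n^{-b-2}|w|_1^2 .$$

A prediction residual $f-T_wf$ is itself the output of a filter, so the theorem also bounds test error by training error.

### 3.3 Prediction bound

Let $[z]$ denote $z$ clipped to $[-\Lambda,\Lambda]$. The predictor has three steps.

**Denoise.** For $1\le l\le2J$, compute
$$Y_l(\boldsymbol\omega)=\frac{|\Gamma|}n\sum_{j\le n}\psi(\mathbf x_j-\mathbf c_l)\,y_j\,e^{-2\pi i\boldsymbol\omega\cdot(\mathbf x_j-\mathbf c_l)} .$$
Let $\tilde f_l$ be the real function with Fourier transform $Y_l\,\mathbf 1\{|\boldsymbol\omega|\le\Omega,\ |Y_l|>2\tau\}$.

**Fit.** Draw $t$ uniformly from $\{J_0,\dots,J\}$. With the local covariates as nodes, define for $0\le k\le J$
$$\tilde w_k=\arg\min_{w\in\mathbb R^m}\sum_{l=k+1}^{k+t}\Big\{\|\phi(\tilde f_l-T_w\tilde f_l)\|^2+\lambda|w|^2\Big\}.$$

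**Predict.** Output $\hat h=[\tilde w_0\cdot\mathbf y^{\rm loc}]$.

This is GP regression with the kernel replaced by second moments of translates of the denoised path.

**Theorem 2.** *Let $n\ge n_0(p,b)$, let the kernel be admissible, and let the data be as in Sect. 3.1. W.o.p. the local covariates are such that, conditionally on them,*
$$E\big(f(\mathbf x^*)-\hat h\big)^2\le\Big(1+\frac3{\log n}\Big)V+n^{-b}.$$

The proof is in Appendix A.2. Theorem 1 shows that adding the unseen block to the fit would barely change its loss. The random horizon $t$ then makes the expected losses telescope, and the random shift $\mathbf u$ turns an average over the block into the error at $\mathbf x^*$.

The cost of the noise inflation can be read in two ways:

- By (1), $V\le(\lambda/\sigma^2)V_{\sigma^2}$. For fixed $\sigma$, we lose at most a power of $\log n$ against the local oracle with the true noise level.
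- Fix the kernel and $\rho$, and let $m/\lambda\to\infty$. Then $EV$ converges to the variance of $f(\mathbf x^*)$ given *noiseless* knowledge of $f$ on the support of $\rho$. Whenever this limit is positive, we lose nothing asymptotically against the local oracle.

For the second claim, the noiseless variance is clearly a lower bound. For bounded $g$, the weights $w_i=g(\mathbf a_i)/m$ give
$$EV\le E\Big(f(\mathbf x^*)-\int gf\rho\Big)^2+\frac{(1+\lambda)\sup g^2}{m}.$$
The integrals $\int gf\rho$ are dense in the closed span of the values of $f$ on the support.

### 3.4 Posterior loss bound

To certify the error, we backtest on the second corridor sample. For $1\le k\le J$, let
$$\hat\alpha_k=\frac{|\Gamma|}n\sum_{j\le n}\phi^2(\mathbf x_j'-\mathbf c_k)\Big\{\big(y_j'-[T_{\tilde w_k}\tilde f_k(\mathbf x_j'-\mathbf c_k)]\big)^2-\sigma^2\Big\}+\lambda|\tilde w_k|^2 .$$
Given $\delta\in(0,1)$, put $\beta=\delta/7$ and
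$$R^2=16\Big\{\tau+\sum_{k=1}^J(1-\beta)^{k-1}(\hat\alpha_k+\tau)_+\Big\}.$$

**Theorem 3.** *In the setting of Theorem 2, with the same conditioning and $n\ge n_0(p,b,\delta)$,*
$$ER^2\le\frac{450}\delta(V+\tau).$$
*With probability at least $1-\delta$, simultaneously for all regression models $\hat f$, the observable quantity $\Delta=|\hat f(\mathbf x^*)-\hat h|$ satisfies*
$$\Big|\sqrt{L(\mathbf x^*)-\sigma^2}-\Delta\Big|\le R\qquad\text{and}\qquad\Big||f(\mathbf x^*)-\hat f(\mathbf x^*)|-\Delta\Big|\le R .$$

The proof is in Appendix A.3. On this event, the kernel-free bound $U(\mathbf x^*)=\sigma^2+(\Delta+R)^2$ obeys
$$L(\mathbf x^*)\le U(\mathbf x^*)\le\sigma^2+\Big(\sqrt{L(\mathbf x^*)-\sigma^2}+2R\Big)^2 .$$
The model $\hat f$ may have been trained on all of $D$.

## 4 LOWER BOUNDS

None of the three concessions in Theorems 2 and 3 can simply be removed (proof in Appendix A.4). In this section, $D$ consists of corridor and local points only, and constants may also depend on $\sigma$.

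**Theorem 4.** *For large $n$, the following hold.*

1. *Let $m=0$. There are two admissible kernels under which the expected posterior variance given all of $D$ is $o(1)$, yet every predictor has mean squared error at least $1$ under one of them.*
2. *Let $\rho$ be uniform on $B_1$ and $m=\lfloor n|B_1|\rfloor$. There is a family of admissible kernels with $EV_v\le Cv/n$ for all $v\ge\sigma^2$, such that every predictor has mean squared error at least $c\log n/n$ under one of them.*
3. *Let $m=0$ and $\hat f=0$. Suppose a statistic $U$ satisfies $P(L(\mathbf x^*)\le U)\ge3/4$ for all admissible kernels. Then under the zero kernel, for which $L(\mathbf x^*)=\sigma^2$, we have $U\ge\sigma^2+c/\sqrt n$ with probability at least $1/2$.*

Thus an oracle that sees all the data cannot be matched, and the noise inflation must be at least of order $\log n$. The term $\tau$ is optimal up to logarithms. It is the analogue of the limit found by Li (1989) for confidence balls.

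## 5 DISCUSSION & FUTURE WORK

**The corridor density.** A known density that is bounded below on $\Gamma$ can be made uniform by rejection sampling. Our proof does not cover an unknown density there, because it needs the law of the corridor data to be invariant under small shifts.

**The logarithms.** We have not optimised the exponents, and they are too large for the constants to be useful at practical sample sizes. They also grow with $p$. We do not know whether a corridor of bounded length would suffice for a constant-factor guarantee.

**Small noise.** The oracle's noise level $\lambda$ does not shrink with $\sigma$. Competing with a nearly noiseless oracle would need a better denoising step.

**Computation.** The procedure is explicit, but it scans a large set of frequencies. It does not share the speed of the bounds of Savvides et al. (2024).

## 6 CONCLUSION

Given a uniformly sampled corridor of polylogarithmic length, translation invariance is enough to extrapolate a GP with an unknown kernel. One sample path yields a predictor that asymptotically matches a local oracle with inflated noise. The same path certifies the posterior loss of any regression model at the test point.

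## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

A. Capone, A. Lederer, and S. Hirche. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *ICML*, 2022.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

T. Espinasse, F. Gamboa, and J.-M. Loubes. Estimation error for blind Gaussian time series prediction. arXiv:1002.0152, 2010.

C. Fiedler, C. W. Scherer, and S. Trimpe. Practical and rigorous uncertainty bounds for Gaussian process regression. arXiv:2105.02796, 2021.

I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

L. Györfi and G. Lugosi. Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*. Kluwer, 2002.

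Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028, 2018.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 27, 2009.

A. Lederer, J. Umlauft, and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17, 1989.

J. A. Lin, S. Ament, L. C. Tiao, D. Eriksson, M. Balandat, and E. Bakshy. Empirical Gaussian processes. arXiv:2602.12082, 2026.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15, 2010.

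D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

N. Pfister and P. Bühlmann. Extrapolation-aware nonparametric statistical inference. arXiv:2402.09758, 2024.

H. Putter and G. A. Young. On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli*, 7, 2001.

R. Savvides, H. P. H. Luu, and K. Puolamäki. Error bounds for any regression model using Gaussian processes with gradient information. *AISTATS*, 2024.

M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

E. Siviero, E. Chautru, and S. Clémençon. A statistical learning view of simple kriging. arXiv:2202.07365, 2022.

N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58, 2012.

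A. G. Wilson and R. P. Adams. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.

## A PROOFS

Throughout, $n$ is large. We use the following consequence of Fubini's theorem and Markov's inequality.

> **(F)** If a property holds w.o.p. for each $\boldsymbol\omega$, uniformly in $\boldsymbol\omega$, then w.o.p. it fails only on a subset of $\{|\boldsymbol\omega|\le\Omega\}$ of negligible volume.

### A.1 Proof of Theorem 1

We begin with two lemmas. Write $F_l=\psi f_l$ and $\|F\|_{H^1}^2=\int(1+|\boldsymbol\omega|^2)|\widehat F|^2$. Since $\psi=1$ on $B_2$, we have $\phi\,T_wf_l=\phi\,T_wF_l$.

**Lemma 2.** *W.o.p., $|f|\le\Lambda$ on $\Gamma\cup B_4$, all corridor labels are at most $2\Lambda$ in absolute value, and $\|F_l\|_{H^1}^2\le n^{b+1}$ for $0\le l\le2J$.*

*Proof.* We have $E(f(\mathbf x)-f(\mathbf x'))^2\le n^b|\mathbf x-\mathbf x'|^2$. Dudley's entropy bound gives $E\sup_{\Gamma\cup B_4}|f|\le C\sqrt\Lambda$, and the Borell–TIS inequality gives the first claim (Adler and Taylor, 2007, Chapters 1–2). The second follows from the Gaussian tail of the noise. Finally,
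$$E|\widehat F_l(\boldsymbol\omega)|^2=\int|\widehat\psi(\boldsymbol\omega-\boldsymbol\xi)|^2d\mu(\boldsymbol\xi),\tag{2}$$
so $E\|F_l\|_{H^1}^2\le Cn^b$. The squared norm of a centred Gaussian vector exceeds $z$ times its mean with probability at most $2e^{-z/4}$. □

**Lemma 3.** *Let $W_0,\dots,W_{J_0}$ be a centred stationary Gaussian sequence in $\mathbb R^d$, with $d\le C\Lambda^{2p}$ and $\max_l|W_l|\le n$ w.o.p. Then w.o.p., for all unit vectors $z$,*
$$(z\cdot W_0)^2\le\Lambda^{-1}\sum_{l=1}^{J_0}(z\cdot W_l)^2+e^{-\Lambda^2/2}.$$

*Proof.* Let $\varepsilon=e^{-\Lambda^2}$. Take an $\varepsilon$-net of the sphere with at most $e^{C\Lambda^{2p+2}}$ points. Apply Lemma 1 with $\eta=1/(2\Lambda)$ to $Z_l=z\cdot W_l$, for each net point $z$ and each of the $O(\Lambda^2)$ values $s=2^j\varepsilon\le2J_0n^2$, $j\ge0$. Each excluded event has probability at most $4e^{-\Lambda^{2p+3}/6}$, so w.o.p. none occurs.

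For a net point, choose the smallest of these $s$ with $s\ge\sum_{l\ge1}Z_l^2$. Then
$$Z_0^2\le\eta s\le\Lambda^{-1}\sum_{l\ge1}Z_l^2+\varepsilon.$$
Passing to an arbitrary unit vector changes each side by at most $CJn^2\varepsilon$. □

*Proof of Theorem 1.* Fix $\boldsymbol\omega$, and let $G_l(\boldsymbol\omega)$ be the Fourier transform of $\phi\,T_wf_l$. Then
$$G_l(\boldsymbol\omega)=\sum_iw_ie^{2\pi i\boldsymbol\omega\cdot\mathbf a_i}\int_{B_2}\phi(\mathbf x-\mathbf a_i)f_l(\mathbf x)e^{-2\pi i\boldsymbol\omega\cdot\mathbf x}d\mathbf x .$$
Expand $\phi$ in a Fourier series on $[-3,3]^p$, and keep the frequencies $\boldsymbol\xi\in\frac16\mathbb Z^p$ with $|\boldsymbol\xi|\le\Lambda^2$. There are at most $C\Lambda^{2p}$ of them. The uniform error is at most $Ce^{-\Lambda^{4/3}/2}$, which is negligible.

On the event of Lemma 2, up to a negligible multiple of $|w|_1$, we thus have $G_l(\boldsymbol\omega)=\sum_{\boldsymbol\xi}z_{\boldsymbol\xi}W_{l,\boldsymbol\xi}$, where
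$$z_{\boldsymbol\xi}=6^{-p}\widehat\phi(\boldsymbol\xi)\widehat w(\boldsymbol\omega-\boldsymbol\xi),\qquad W_{l,\boldsymbol\xi}=\int_{B_2}f_l(\mathbf x)e^{2\pi i(\boldsymbol\xi-\boldsymbol\omega)\cdot\mathbf x}d\mathbf x .$$
Here $|z|\le C|w|_1$. The real and imaginary parts of $W_l$ form a stationary Gaussian sequence that does not depend on the filter. Apply Lemma 3 to the real and imaginary parts of the sum. W.o.p., for all filters,
$$|G_0(\boldsymbol\omega)|^2\le\Lambda^{-1}\sum_{l=1}^{J_0}|G_l(\boldsymbol\omega)|^2+\varepsilon_n|w|_1^2,\tag{3}$$
where $\varepsilon_n$ is negligible.

By (F), w.o.p. (3) holds for all $|\boldsymbol\omega|\le\Omega$ outside a set of negligible volume. On that set we use $|G_0|\le C\Lambda|w|_1$. For the remaining frequencies,
$$\int_{|\boldsymbol\omega|>\Omega}|G_0|^2\le C\Omega^{-2}|w|_1^2\|F_0\|_{H^1}^2\le Cn^{-b-3}|w|_1^2 .$$
Integrating (3) and applying Plancherel's theorem completes the proof. □

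### A.2 Proof of Theorem 2

Set
$$K=J^5,\qquad\theta=K/n,\qquad\gamma=1/(J\Lambda),\qquad V_+=V+n^{-b-1}.$$
Note that $\tau^2\le\theta$ and $\sqrt J\ge\Lambda^6$.

Let $\varpi(\boldsymbol\xi)=e^{-|\boldsymbol\xi|^{1/2}}$. Define the smoothed spectrum $S=\mu*\varpi$ and its truncations $S_z=\min(S,z)$. Then $S\le1$ and $\int S\le C$. Since $|\cdot|^{1/2}$ is subadditive,
$$S_z(\boldsymbol\omega+\boldsymbol\xi)\le S_z(\boldsymbol\omega)/\varpi(\boldsymbol\xi)\qquad\text{for }0<z\le\infty.\tag{4}$$

**Step 1: the local covariates.** We use the following form of Oliveira (2010, Lemma 1). It does not depend on the dimension, so it holds in a separable Hilbert space. If $z_1,\dots,z_m$ are i.i.d. with $\|z_i\|^2\le B$ and $m\|Ez_1\otimes z_1\|\le A$, then
$$P\Big(\Big\|\sum_iz_i\otimes z_i\Big\|>3A\Big)\le4m^2e^{-cA/B}.$$
Also, $m\rho\le n$ implies $m\le Cn$.

**Lemma 4.** *Let $\nu$ be a fixed measure of total mass at most $C$ that gives mass at most $K'/n$ to each unit cube, where $K'\ge\Lambda^2$. W.o.p., $\int|\widehat w|^2d\nu\le CK'|w|^2$ for all $w\in\mathbb R^m$.*

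*Proof.* Let $z_i(\boldsymbol\omega)=e^{2\pi i\boldsymbol\omega\cdot\mathbf a_i}\in L^2(\nu)$, so that $\|z_i\|^2\le C$. We have $m\rho\le n\psi^2$. For $g\in L^2(\nu)$, Plancherel and Cauchy–Schwarz give
$$mE|\langle g,z_1\rangle|^2\le n\|\widehat\psi*(g\nu)\|^2\le n\,\sup(|\widehat\psi|*\nu)\int|\widehat\psi|\int|g|^2d\nu\le CK'\int|g|^2d\nu .$$
Hence $\|\sum z_i\otimes z_i\|\le CK'$ w.o.p. This suffices, because $\int|\widehat w|^2d\nu=\|\sum w_iz_i\|_{L^2(\nu)}^2$. □

**Lemma 5.** *W.o.p. the local covariates satisfy*
$$\int|\widehat w|^2S_\theta\le CK|w|^2\ \text{ for all }w,\qquad\int S_\theta\le CV.\tag{5}$$

*Proof.* The first claim is Lemma 4. For the second, assume $\mu\ne0$. Let $c_0=1/\int\varpi$, and define
$$\chi=c_0\,\varpi*(S_\theta/S),\qquad d\mu'=\chi\,d\mu.$$
Then $\mu'\le\mu$, and the total mass of $\mu'$ is $c_0\int S_\theta$. By (4),
$$\chi(\boldsymbol\xi)\le c_0\int\min\{\varpi(\boldsymbol\zeta),\theta/S(\boldsymbol\xi)\}\,d\boldsymbol\zeta\le C\Lambda^{2p}\theta/S(\boldsymbol\xi).$$
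For the last step, split the integral at $|\boldsymbol\zeta|=4\Lambda^2$ and use $\theta/S\ge1/n$.

On a unit cube, $S$ is at least $c$ times the $\mu$-mass of the cube. So $\mu'$ gives each unit cube mass at most $C\Lambda^{2p}K/n$. By Lemma 4, w.o.p. $\int|\widehat w|^2d\mu'\le\lambda|w|^2$ for all $w$. For the minimiser in (1), this gives
$$c_0\int S_\theta\le2\int|1-\widehat w|^2d\mu+2\int|\widehat w|^2d\mu'\le2V.\qquad\square$$

From now on we condition on local covariates satisfying (5). Define the noiseless block loss and its quadratic part by
$$\ell_l(w)=\|\phi(f_l-T_wf_l)\|^2+\lambda|w|^2,\qquad q_l(w)=\|\phi\,T_wf_l\|^2+\lambda|w|^2.$$
By (1), $\min_wE\ell_l(w)=V$.

**Step 2: denoising.** Let $g_l=F_l-\tilde f_l$. This error can be as large as the oracle's error. The point of (8) below is that it is nearly orthogonal to everything a filter can predict.

**Lemma 6.** *W.o.p., for all $1\le l\le2J$ and $w\in\mathbb R^m$,*
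$$\|\phi\,T_wg_l\|\le\gamma\sqrt\lambda\,|w|,\tag{6}$$
$$\|\phi g_l\|\le C\Lambda\sqrt{V_+},\tag{7}$$
$$|\langle\phi g_l,\phi\,T_wf_l\rangle|\le\gamma\sqrt{V_+\,q_l(w)}.\tag{8}$$

*Proof.* We drop the index $l$. Given $\mathbf u$ and a path with $|f|\le\Lambda$ on $\Gamma$, the variable $Y(\boldsymbol\omega)$ is an average of $n$ independent terms with mean $\widehat F(\boldsymbol\omega)$ and sub-Gaussian norm at most $CJ\Lambda$. Also, $E|\widehat F|^2\le CS$ by (2). So for each $\boldsymbol\omega$, w.o.p.,
$$|Y-\widehat F|\le\tau\qquad\text{and}\qquad|\widehat F|\le\Lambda\sqrt S.$$
Call $\boldsymbol\omega$ *good* if both inequalities hold and $|\boldsymbol\omega|\le\Omega$. At a good frequency, $|\widehat g|\le\min(3\tau,|\widehat F|)$, whether the coefficient is kept or discarded.

Split $F=F'+F''$ and $g=g'+g''$ into good and remaining frequencies. By (F) and Lemma 2, w.o.p.,
$$|\widehat{F'}|\le\Lambda\sqrt S,\qquad|\widehat{g'}|\le\Lambda\sqrt{S_{\tau^2}},\qquad\|F''\|^2+\|g''\|^2\le Cn^{-b-3}.$$
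Since $|w|_1\le C\sqrt n|w|$, we have $\|T_wF''\|+\|T_wg''\|\le|w|$.

The first part of (5) now gives $\|\phi\,T_wg\|\le C\Lambda\sqrt K|w|$, which implies (6). The second part gives (7).

For (8), let $G$ be the Fourier transform of $\phi\,T_wF$, and let $H=\{S>\theta\}$. By (5), $|H|\le CV/\theta$. By (4) and the decay of $\widehat\phi$,
$$|\widehat{\phi g'}|\le C\Lambda\sqrt{S_{\tau^2}}.$$
The frequencies in $H$ therefore contribute to $|\langle\phi g',\phi\,T_wF\rangle|$ at most
$$C\Lambda\tau\sqrt{V/\theta}\,\|G\|\le C\Lambda^4J^{-3/2}\sqrt{Vq(w)} .$$

If $\boldsymbol\omega\notin H$, then (4) gives $S(\boldsymbol\omega-\boldsymbol\xi)\le S_\theta(\boldsymbol\omega-\boldsymbol\xi)/\varpi(\boldsymbol\xi)$. So outside $H$,
$$\big|\widehat\phi*(\widehat w\widehat{F'})\big|\le\Lambda\,\big(|\widehat\phi|\varpi^{-1/2}\big)*\big(|\widehat w|\sqrt{S_\theta}\big).$$
Young's inequality and (5) yield $\|G\mathbf 1_{H^c}\|\le C\Lambda\sqrt K|w|$. These frequencies contribute at most
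$$C\Lambda^2\sqrt{KV}\,|w|\le C\Lambda^2J^{-3/2}\sqrt{Vq(w)}.$$
Finally, $g''$ contributes at most $Cn^{-1}\sqrt{V_+q(w)}$. Each of the three coefficients is below $\gamma/3$. □

**Step 3: comparison with the noiseless fit.** Let
$$M_{i,j}=\min_w\sum_{l=i}^j\ell_l(w),\qquad Q=\sum_{l=1}^tq_l,$$
and let $w^\circ$ attain $M_{1,t}$.

**Lemma 7.** *On the event of Lemma 6, $Q(\tilde w_0-w^\circ)\le C\gamma^2(J\Lambda^2V_++M_{1,t})$.*

*Proof.* Put $v=\tilde w_0-w^\circ$ and define the residuals
$$r_l=\phi(f_l-T_{w^\circ}f_l),\qquad\tilde r_l=\phi(\tilde f_l-T_{w^\circ}\tilde f_l)=r_l-\phi g_l+\phi\,T_{w^\circ}g_l .$$
Subtracting the normal equations of the two least-squares problems, both tested against $v$, gives
$$\sum_{l=1}^t\big\{\|\phi\,T_v\tilde f_l\|^2+\lambda|v|^2\big\}=\sum_{l=1}^t\big\{\langle\tilde r_l-r_l,\phi\,T_vf_l\rangle-\langle\tilde r_l,\phi\,T_vg_l\rangle\big\}.$$
By (6), the left side is at least $(1-\gamma)^2Q(v)$. By (6)–(8), the $l$-th term on the right is at most
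$$C\gamma\Big(\Lambda\sqrt{V_+}+\sqrt{\ell_l(w^\circ)}\Big)\sqrt{q_l(v)}.$$
Apply Cauchy–Schwarz to the sum. □

**Step 4: the unseen block.** Let $\mathcal A$ be the intersection of the events of Theorem 1 and Lemma 6. Since $|v|_1^2\le Cn|v|^2$ and $t\ge2\Lambda$, Theorem 1 gives $q_0\le Q/\Lambda$ on $\mathcal A$. Hence, for every $v$,
$$\ell_0(w^\circ)\le\Big(\sqrt{\ell_0(w^\circ+v)}+\sqrt{Q(v)/\Lambda}\Big)^2\le(1+\Lambda^{-1})\big(\ell_0(w^\circ+v)+Q(v)\big).$$
We have $\sum_{l=1}^t\ell_l(w^\circ+v)=M_{1,t}+Q(v)$. Minimising over $v$ therefore gives
$$\ell_0(w^\circ)\mathbf 1_{\mathcal A}\le(1+\Lambda^{-1})(M_{0,t}-M_{1,t}).$$

By stationarity, $EM_{0,j}=EM_{1,j+1}$. Using the oracle's weights in every block shows $EM_{1,j}\le jV$. The average over $t$ telescopes:
$$E(M_{0,t}-M_{1,t})=\frac{EM_{1,J+1}-EM_{1,J_0}}{J-J_0+1}\le\frac{J+1}{J-J_0+1}V .$$
Thus $E\ell_0(w^\circ)\mathbf 1_{\mathcal A}\le(1+2/\Lambda+C/\Lambda^2)V$.

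On $\mathcal A$ we also have
$$\sqrt{\ell_0(\tilde w_0)}\le\sqrt{\ell_0(w^\circ)}+\sqrt{Q(\tilde w_0-w^\circ)},$$
and Lemma 7 gives $EQ(\tilde w_0-w^\circ)\mathbf 1_{\mathcal A}\le CV_+/J$.

Comparing $\tilde w_k$ with $w=0$ shows that $|\tilde w_k|^2\le C\Omega^pJ^2\max_jy_j^2$ always. Consequently, all the losses here and in Appendix A.3 have second moments $n^{O(1)}$, and events of negligible probability contribute negligibly to their means. Minkowski's inequality now yields
$$E\ell_0(\tilde w_0)\le(1+3/\Lambda)V+n^{-b}/2.\tag{9}$$

**Step 5: from the block to the test point.** Let $D_l$ be the unordered set of pairs $(\mathbf x_j-\mathbf c_l,y_j)$ with $|\mathbf x_j-\mathbf c_l|<3$. Let $\mathcal G$ be the $\sigma$-field generated by $t$, the functions $f_l$, and $D_1,\dots,D_{2J}$. All the $\tilde w_k$ are $\mathcal G$-measurable.

The process $f$ is stationary, and the $\mathbf x_j$ are uniform on a set containing all the blocks. So the joint law of these generators given $\mathbf u$ does not depend on $\mathbf u$. Hence $\mathbf u$ is independent of $\mathcal G$. The local noise vector $\boldsymbol\epsilon$ is independent of both, and
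$$f(\mathbf x^*)=f_0(\mathbf u),\qquad\tilde w_0\cdot\mathbf y^{\rm loc}=T_{\tilde w_0}f_0(\mathbf u)+\tilde w_0\cdot\boldsymbol\epsilon.\tag{10}$$
Since $\mathbf u$ has density $\phi^2$ and $\sigma^2\le\lambda$,
$$E\big[(f(\mathbf x^*)-\tilde w_0\cdot\mathbf y^{\rm loc})^2\mid\mathcal G\big]\le\ell_0(\tilde w_0).$$
Clipping cannot increase the error when $|f(\mathbf x^*)|\le\Lambda$, and the complementary event contributes negligibly. Theorem 2 follows from (9). □

### A.3 Proof of Theorem 3

For $0\le k\le J$, define the true backtest loss
$$\alpha_k=\|\phi(f_k-[T_{\tilde w_k}f_k])\|^2+\lambda|\tilde w_k|^2 .$$
It is a fixed function of $(t,f_k,D_{k+1},\dots,D_{k+J})$. By the invariance used in Step 5, $(\alpha_0,\dots,\alpha_{J-1})$ and $(\alpha_1,\dots,\alpha_J)$ have the same law. On the event of Lemma 2, $\alpha_0\le\ell_0(\tilde w_0)$. So (9) gives
$$E\alpha_k\le(1+3/\Lambda)V+n^{-b}.\tag{11}$$

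**The observed backtest.** Let $\tilde\alpha_k$ be defined as $\alpha_k$, with $T_{\tilde w_k}\tilde f_k$ inside the clipping. Clipping is 1-Lipschitz, so (6) gives
$$|\sqrt{\alpha_k}-\sqrt{\tilde\alpha_k}|\le\gamma\sqrt\lambda|\tilde w_k|.$$
Hence $\alpha_k$ and $\tilde\alpha_k$ are within a factor of two of each other w.o.p.

Given everything except the second sample, $\hat\alpha_k-\tilde\alpha_k$ is an average of $n$ independent centred terms. When $|f|\le\Lambda$ on $\Gamma$, their sub-exponential norm is at most $CJ\Lambda^2$. Bernstein's inequality gives $|\hat\alpha_k-\tilde\alpha_k|\le\tau$ w.o.p. Therefore, w.o.p., for $1\le k\le J$,
$$\alpha_k/2\le\hat\alpha_k+\tau\le2\alpha_k+2\tau.\tag{12}$$
With (11), this gives $E(\hat\alpha_k+\tau)_+\le3(V+\tau)$. Hence $ER^2\le64(V+\tau)/\beta\le450(V+\tau)/\delta$.

**Coverage.** The variables
$$A=\tau+\sum_{k=1}^J(1-\beta)^{k-1}\alpha_k,\qquad A'=\tau+\sum_{k=0}^{J-1}(1-\beta)^k\alpha_k$$
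have the same law and integrable logarithms. They satisfy
$$(1-\beta)(A+\alpha_0)\le A'+(1-\beta)^J\alpha_J.$$
Take logarithms and expectations, and use $A'\ge\tau$:
$$E\log(1+\alpha_0/A)\le-\log(1-\beta)+(1-\beta)^JE\alpha_J/\tau .$$
The last term is negligible for fixed $\delta$. Since $\log_2(1+z)\ge\min(1,z)$ and $-\log_2(1-\beta)\le2\beta$, we obtain
$$E\min(1,\alpha_0/A)\le2\beta+o(1).$$

Put $X=f(\mathbf x^*)-\hat h$. By (10), $E[X^2\mid\mathcal G]\le2\alpha_0$. Markov's inequality given $\mathcal G$ shows that $P(X^2>2A)\le2\beta+o(1)$. By (12), $R^2/4\ge2A$ w.o.p. Hence
$$P(X^2>R^2/4)\le2\beta+o(1).\tag{13}$$

**The posterior loss.** Given $(D,\mathbf u,t)$, both $\hat h$ and $R$ are fixed, and $X$ is Gaussian. Let $\mathcal E$ be its conditional second moment. Then $X^2\ge\mathcal E/4$ with conditional probability at least $1/2$. This is clear if the squared mean is at least $\mathcal E/4$. Otherwise the variance exceeds $3\mathcal E/4$, and bounding the density gives $P(X^2<\mathcal E/4)\le\sqrt{2/(3\pi)}<1/2$.

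So (13) implies $P(\mathcal E>R^2)\le4\beta+o(1)$. With probability at least $1-7\beta=1-\delta$, both $|X|\le R$ and $\sqrt{\mathcal E}\le R$ hold. This event does not involve $\hat f$. The two inequalities of the theorem follow from the triangle inequality, in $L^2$ of the posterior and in $\mathbb R$ respectively. □

### A.4 Proof of Theorem 4

Let $\kappa_0$ be a smooth positive definite function supported in $B_1$, with $\kappa_0(\mathbf 0)=1$.

**Item 1.** Put $\mathbf z=(12J+3)\mathbf e$ and
$$\kappa_\pm(\mathbf x)=\sum_{j\in\mathbb Z}(\pm1)^j\kappa_0(\mathbf x-j\mathbf z).$$
Both functions are positive definite by Poisson summation, and both are admissible. Two points of $\Gamma$ differ by at most $12J+2$ in the direction $\mathbf e$. So the data have the same law under the two kernels.

For $\mathbf x\in\Gamma$ we have $\kappa_\pm(\mathbf x)=\pm\kappa_0(\mathbf x-\mathbf z)$, so the two posterior means at $\mathbf x^*$ are opposite. The average of the two risks of any predictor $h$ is therefore $1+Eh^2\ge1$.

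On the other hand, $f(\mathbf x^*)=\pm f(\mathbf z)$, and the unit ball around $\mathbf z$ lies in $\Gamma$. Averaging the labels within distance $n^{-1/(2p)}$ of $\mathbf z$ estimates $f(\mathbf z)$ with mean squared error $o(1)$.

**Item 2.** Let $M=\lfloor n^{1/4}\rfloor$ and $v_0=c_1\Lambda/n$, with $c_1$ small. For $1\le j\le M$, put $\boldsymbol\omega_j=jM\mathbf e$. The kernel $v_0\cos(2\pi\boldsymbol\omega_j\cdot\mathbf x)$ is admissible. Its process is
$$f^{(j)}(\mathbf x)=\sqrt{v_0}\,\big(\zeta\cos(2\pi\boldsymbol\omega_j\cdot\mathbf x)+\zeta'\sin(2\pi\boldsymbol\omega_j\cdot\mathbf x)\big),$$
with $\zeta,\zeta'$ independent standard normal.

Under either sampling law, $\mathbf e\cdot\mathbf x$ has a bounded unimodal density. Hence $|Ee^{2\pi ikM\mathbf e\cdot\mathbf x}|\le C/M$ for integers $k\ne0$. The weights $w_i=2\cos(2\pi\boldsymbol\omega_j\cdot\mathbf a_i)/m$ in (1) give
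$$EV_v\le Cv_0/M^2+4v/m\le Cv/n.$$

Fix $\zeta,\zeta'$ with $\zeta^2+\zeta'^2\le4$, and draw $j$ uniformly. The $\chi^2$-divergence of the resulting data law from pure noise satisfies
$$1+\chi^2=M^{-2}\sum_{j,j'}\prod_{\mathbf x}E\exp\big(f^{(j)}(\mathbf x)f^{(j')}(\mathbf x)/\sigma^2\big),$$
where the product runs over the training covariates. Each product with $j\ne j'$ is at most $\exp(Cn(v_0/M+v_0^2))=1+o(1)$. The diagonal terms contribute at most $e^{Cnv_0}/M=o(1)$ when $c_1$ is small.

So all these data laws are within $o(1)$ of pure noise in total variation. No predictor can then separate $\zeta\ge1$ from $\zeta\le-1$ on this range. Since $f^{(j)}(\mathbf x^*)=\sqrt{v_0}\zeta$, its risk averaged over $j$ is at least $cv_0$.

**Item 3.** Take $\kappa(\mathbf x)=v_0\kappa_0(n\mathbf x)$ with $v_0=c_1/\sqrt n$. This kernel is admissible because $b\ge2$. The data are independent of $f(\mathbf x^*)$, so $L(\mathbf x^*)=\sigma^2+v_0$. Hence $U\ge\sigma^2+v_0$ with probability at least $3/4$.

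Two corridor points are within distance $1/n$ with probability at most $C/n$. The kernel matrix $\mathbf K$ therefore has $E\|\mathbf K\|_F^2\le Cnv_0^2$. The Kullback–Leibler divergence of the data law from that under the zero kernel is at most $E\|\mathbf K\|_F^2/(4\sigma^4)\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. The same event thus has probability at least $1/2$ under the zero kernel. □
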